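# A Speed Limit for Momentum Particle Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum Particle Descent fits latent variable models by adding momentum to both the parameters and a cloud of particles. Its known convergence guarantee scales with the condition number $\kappa$, as does that of the momentum-free method, although momentum is usually expected to give $\sqrt\kappa$. We show that the guarantee cannot be improved, and we identify the obstruction. For any masses and friction schedules, the entropy of the cloud changes at most like the square root of the number of steps. As a result, the continuous-time system needs order $\kappa$ steps on a model whose log marginal likelihood is quadratic and whose posteriors are well-conditioned and strongly log-concave. It is no faster than EM at estimating a small variance component. For conditionally independent, strongly log-concave scalar latent variables, we prove a dichotomy as the marginal likelihood flattens. The optimally tuned cost is of order $\sqrt\kappa$ if changing the parameter only rearranges each latent variable's posterior density, and of order $\kappa$ otherwise.

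## 1 Introduction

We consider fitting a latent variable model $p_\theta(y,x)$, with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$, by maximizing $p_\theta(y)=\int p_\theta(y,x)\,\mathrm dx$. Write
$$\ell(\theta,x):=\log p_\theta(y,x),\qquad \pi_\theta:=p_\theta(\cdot\mid y),\qquad \Delta(\theta):=\sup_{\theta'}\log p_{\theta'}(y)-\log p_\theta(y).$$
The task amounts to minimizing the free energy $\mathcal E(\theta,q):=\int(\log q-\ell)\,q\,\mathrm dx$, because its excess over its infimum $\mathcal E^*$ is
$$\mathcal E(\theta,q)-\mathcal E^*=\Delta(\theta)+\mathsf{KL}(q,\pi_\theta).\tag{1}$$

Particle gradient descent (PGD; Kuntz et al., 2023) discretizes the gradient flow of $\mathcal E$. Momentum Particle Descent (MPD; Lim et al., 2024) discretizes a damped Hamiltonian flow instead, and performs better in experiments. Suppose that $\nabla\ell$ is $K$-Lipschitz and that $\mathcal E$ satisfies a log Sobolev inequality with constant $C_{\mathcal E}$. Then both flows converge exponentially (Caprio et al., 2025; Lim et al., 2024), but both rates correspond to order $\kappa:=K/C_{\mathcal E}$ steps.

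There are good reasons to expect that a better tuning would give $\sqrt\kappa$. The underdamped Langevin diffusion achieves this speed-up for log-concave targets (Cao et al., 2023; Lu, 2026), and its mean-field version does so for displacement-convex free energies (Monmarché, 2026). In Euclidean space, the heavy ball method achieves it near a minimizer even without convexity (Polyak, 1964; Kassing and Weissmann, 2024).

We show that this expectation fails, even locally, unless the model has a special structure. Hamiltonian motion preserves volume, so it can only rearrange the density of the cloud. If the posterior widens or narrows as $\theta$ moves, then friction must make the change. Weak friction does so slowly, while strong friction immobilizes the particles.

We make four contributions: (1) we turn this observation into a speed limit that holds model by model, for every tuning (Theorem 3.1); (2) we deduce that the rate of Lim et al. (2024) is optimal on a model in which the E-step, the M-step and the marginal problem are each well conditioned (Theorem 4.2); (3) we prove that, as the marginal likelihood flattens, an unbounded speed-up requires the posteriors to be rearrangements of one another (Proposition 5.1); and (4) for products of strongly log-concave scalar posteriors, we prove that this condition on each factor gives the full $\sqrt\kappa$ rate, without joint concavity of $\ell$ (Theorem 5.2).

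Section 2 recalls the flow and fixes a measure of cost. Section 3 states the speed limit, Section 4 applies it, and Section 5 gives the dichotomy. Section 6 discusses limitations. Related work and the longer proofs are in the appendices.

## 2 Background

### 2.1 The Momentum-Enriched Flow

The flow behind MPD is the McKean–Vlasov SDE
$$\begin{aligned}
\mathrm d\theta_t&=\eta_\theta m_t\,\mathrm dt,& \mathrm dm_t&=\big[\mathbb E\,\nabla_\theta\ell(\theta_t,X_t)-\gamma_\theta\eta_\theta m_t\big]\mathrm dt,\\
\mathrm dX_t&=\eta_xU_t\,\mathrm dt,& \mathrm dU_t&=\big[\nabla_x\ell(\theta_t,X_t)-\gamma_x\eta_xU_t\big]\mathrm dt+\sqrt{2\gamma_x}\,\mathrm dW_t .
\end{aligned}\tag{2}$$
A *tuning* consists of constants $\eta_\theta,\eta_x>0$ and locally bounded, piecewise continuous functions of time $\gamma_\theta,\gamma_x\ge0$. It may depend on the model and on the initial condition.

Let $q_t:=\mathrm{Law}(X_t,U_t)$, $r:=\mathcal N(0,\eta_x^{-1}I)$ and $\Pi_\theta:=\pi_\theta\otimes r$. The excess free energy, including the kinetic terms, is
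$$\mathcal G_t:=\Delta(\theta_t)+\mathsf{KL}(q_t,\Pi_{\theta_t})+\tfrac{\eta_\theta}{2}\|m_t\|^2.\tag{3}$$
It is non-increasing (Lim et al., 2024; see also Appendix C.2):
$$\dot{\mathcal G}_t=-\gamma_\theta\eta_\theta^2\|m_t\|^2-\gamma_x\|\nabla_u\log(q_t/r)\|_{q_t}^2.\tag{4}$$
We say that the flow starts *at rest* if $m_0=0$ and $q_0=\Pi_{\theta_0}$. The cloud then begins at the exact posterior, and $\mathcal G_0=\Delta(\theta_0)$.

**Assumption 1** (Lipschitz gradient). The gradient $\nabla_{(\theta,x)}\ell$ is $K$-Lipschitz.

**Assumption 2** (Log Sobolev inequality). For all $(\theta,q)$,
$$2C_{\mathcal E}\,[\mathcal E(\theta,q)-\mathcal E^*]\le\|\nabla_\theta\mathcal E(\theta,q)\|^2+\|\nabla_x\log(q/\pi_\theta)\|_q^2.$$

Under these assumptions, with $\eta_\theta=\eta_x=2K$ and suitable constant frictions, Lim et al. (2024, Theorem 4.1) obtain
$$\mathcal G_t\le\mathcal L_0\exp(-\varphi\,C_{\mathcal E}\,t).\tag{5}$$
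Here $\varphi$ is a numerical constant, and $\mathcal L_0$ is of order $\mathcal G_0$ for a start at rest.

### 2.2 Measuring Cost

Changing the tuning can speed up time arbitrarily, so rates must be compared at equal numerical cost. Let $K$ bound $\|\nabla_x^2\ell(\theta_t,x)\|$ for all $x$ and all $t\le T$. Explicit integrators take steps of order at most $(\eta_xK)^{-1/2}$ in the underdamped regime $\gamma_x\le\sqrt{K/\eta_x}$. In the overdamped regime $\gamma_x\ge\sqrt{K/\eta_x}$, they take steps of order at most $\gamma_x/K$.

**Definition 2.1** (Number of steps). Let $N_T\ge1$ be the least number of intervals partitioning $[0,T]$ on each of which $\gamma_x$ stays in one regime. Set
$$n_T:=N_T+\int_0^T\min\Big\{\sqrt{\eta_xK},\ \frac K{\gamma_x(t)}\Big\}\,\mathrm dt.\tag{6}$$

Thus we count steps of the largest admissible size, and charge one step for each change of regime. Constant friction has $N_T=1$, and monotone schedules have $N_T\le2$. We charge nothing for integrating $\theta$, however stiff its dynamics. In these units, (5) reduces the likelihood gap by a constant factor in $O(\kappa)$ steps.

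## 3 A Speed Limit for the Momentum-Enriched Flow

This section needs neither Assumption 1 nor Assumption 2. We use only the following qualitative conditions, whose constants do not enter our bounds.

**Assumption 3** (Regularity). The marginal likelihood is bounded and $\ell$ is $C^3$. Locally uniformly in $\theta$, the derivatives $\nabla_x^2\ell$ and $\nabla_x^3\ell$ are bounded and $\|\nabla_\theta\ell\|=O(1+\|x\|^2)$. The posteriors and $q_0$ have moments of all orders, and $\log q_0$ is $C^2$ with bounded Hessian.

For a density $p$, let
$$\mathcal S_\chi(p):=\int\chi(\log p)\,p,$$
and call $\chi\in C^2(\mathbb R)$ *admissible* if $|\chi'|+|\chi''|\le1$. The choice $\chi(s)=-s$ gives the entropy $H(p)$. Volume-preserving maps leave every $\mathcal S_\chi$ unchanged.

**Theorem 3.1** (Speed limit). *Under Assumption 3, for every tuning, every solution of (2) on $[0,T]$ with $n_T<\infty$, and every admissible $\chi$,*
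$$|\mathcal S_\chi(q_T)-\mathcal S_\chi(q_0)|\le7\sqrt{(d_x+\mathcal G_0)\,(\mathcal G_0-\mathcal G_T)\,n_T}.\tag{7}$$
*If the posteriors and $q_0$ factorize over blocks of latent variables, the same bound holds for each factor of $q_t$.*

*Proof.* We bound the change of $\mathcal S_\chi$ directly when friction is weak. When it is strong, we pass to a second functional that friction hardly affects. See Appendix C. ∎

With a fixed budget of free energy, a gradient flow travels a distance of order at most $\sqrt n$ in $n$ steps. Momentum accelerates by raising this to order $n$. Theorem 3.1 says that the quantities $\mathcal S_\chi$ remain confined to order $\sqrt n$. Since the cloud stays close to the posterior, the parameter is restricted too.

**Corollary 3.2.** *Suppose in addition that the posteriors are log-concave and that the flow starts at rest with $\Delta(\theta_0)>0$. Then*
$$n_T\ \ge\ \frac{\big(H(\pi_{\theta_T})-H(\pi_{\theta_0})\big)^2}{121\,\big(d_x+\Delta(\theta_0)\big)\,\Delta(\theta_0)}.$$

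*Proof.* See Appendix C.4. ∎

## 4 Sharpness of the Convergence Rate

EM is slow when the data carry much less information about $\theta$ than the latent variables would (Dempster et al., 1977). To isolate this regime, we fix the posteriors $\pi_\theta=e^{-V(\theta,\cdot)}$ and flatten the marginal likelihood:
$$\ell_\varepsilon(\theta,x):=-V(\theta,x)-\tfrac\varepsilon2\|\theta\|^2,\qquad 0<\varepsilon\le1.\tag{8}$$
Here $\Delta(\theta)=\frac\varepsilon2\|\theta\|^2$. By (3) and (4), a flow started at rest satisfies $\|\theta_t\|\le\|\theta_0\|$. The next result shows that $\kappa$ is of order $1/\varepsilon$.

**Proposition 4.1.** *If $\ell_\varepsilon$ satisfies Assumption 1 and $\nabla_x^2V\succeq\mu I$ with $\mu>0$, then Assumption 2 holds with $C_{\mathcal E}=\varepsilon/(1+K^2/\mu^2+1/\mu)$. It fails for every constant larger than $\varepsilon$.*

*Proof.* See Appendix D. ∎

### 4.1 A Hard Model with Well-Conditioned Parts

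Take $d_\theta=d_x=1$, let $\Lambda(a):=\log\int e^{-z^2/2+a\cos z}\,\mathrm dz$, and set
$$V(\theta,x):=\tfrac12(x-\theta)^2-\tfrac18\sin\theta\,\cos(x-\theta)+\Lambda\big(\tfrac18\sin\theta\big).\tag{9}$$

**Theorem 4.2** (No tuning accelerates the flow). *There are universal constants $c,\delta_0>0$ with the following property. For $\kappa\ge96$, consider the model (8)–(9) with $\varepsilon=96/\kappa$.*

1. *It satisfies Assumptions 1 and 2 with $K/C_{\mathcal E}=\kappa$. Its log marginal likelihood is quadratic, and $-\partial_x^2\ell\in[\frac78,\frac98]$ and $-\partial_\theta^2\ell\in[\frac12,\frac52]$ everywhere.*
2. *For every tuning and every start at rest with $0<|\theta_0|\le\delta_0$,*
$$\Delta(\theta_T)\le\tfrac14\Delta(\theta_0)\quad\Longrightarrow\quad n_T\ge c\,\kappa.$$

*Proof.* The posterior entropy has non-zero derivative at the maximizer, so Corollary 3.2 applies. See Appendix D. ∎

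Suppose that a constant tuning gave $\mathcal G_t\le A\,\mathcal G_0e^{-\lambda t}$ on this model. Taking $T=\log(4A)/\lambda$ yields
$$1+\sqrt{\eta_xK}\,\log(4A)/\lambda\ \ge\ c\kappa.$$
With the time scale $\eta_x=2K$ used in (5), this forces $\lambda=O(C_{\mathcal E}\log 4A)$ for large $\kappa$. Hence (5) is optimal up to constants. Multiplying its rate by $\sqrt\kappa$ would require a prefactor exponential in $\sqrt\kappa$.

### 4.2 Toy Hierarchical Model

Lim et al. (2024, Section 6.1) observe acceleration when estimating the prior *mean* in a Gaussian hierarchical model. Consider instead the prior *variance*:
$$p_\theta(y,x)=\prod_{i=1}^{d_x}\mathcal N(y_i\mid x_i,1)\,\mathcal N(x_i\mid0,\sigma^2),\qquad\theta=\log\sigma^2.$$
Suppose that $\|y\|^2/d_x=1+s$ with $0<s\le\frac14$, so that the maximizer is $\sigma^2=s$. The EM update is
$$\sigma^2\ \mapsto\ \sigma^2-\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^2(\sigma^2-s).$$
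It takes $\Theta(s^{-2})$ iterations to move from $4s$ to $2s$.

**Proposition 4.3.** *Start (2) at rest from $\sigma^2=4s$, and let $T$ be the first time at which $\sigma^2=2s$. For every tuning and every $d_x$, we have $n_T\ge c/s^2$, where $K=1+1/(2s)$ and $c>0$ is universal.*

*Proof.* The stated $K$ bounds the latent Hessian up to time $T$. With $a:=(1+4s)/(1+s)$,
$$\Delta(\theta_0)=\tfrac{d_x}2\big(\log a+a^{-1}-1\big)\le\tfrac{d_x}4(a-1)^2\le\tfrac94d_xs^2\le d_x.$$
The posterior variance is $\sigma^2/(1+\sigma^2)$, so the posterior entropy falls by $\frac{d_x}2\log\frac{2+4s}{1+4s}\ge d_x/5$. Now apply Corollary 3.2. ∎

## 5 When Does Momentum Accelerate?

Entropy is only one of the quantities controlled by Theorem 3.1. Two densities $p,p'$ are *equimeasurable* if $\{p>a\}$ and $\{p'>a\}$ have the same Lebesgue measure for every $a>0$. The following result holds in any dimension and does not need log-concavity.

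**Proposition 5.1** (Acceleration requires equimeasurability). *Let the models (8) satisfy Assumption 3, and let $K$ bound $\|\nabla_x^2V\|$ for $\|\theta\|\le1$. Start at rest with $\|\theta_0\|\le1$, and suppose that $\pi_{\theta_0}$ and $\pi_0$ are not equimeasurable. Then there are $c,\delta,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$ and every tuning,*
$$\|\theta_T\|\le\delta\quad\Longrightarrow\quad n_T\ge c/\varepsilon.$$
*If the posteriors factorize over blocks, it suffices that one factor of $\pi_{\theta_0}$ is not equimeasurable with the corresponding factor of $\pi_0$.*

*Proof.* See Appendix E. ∎

We prove a converse when the latent variables are independent given the data, as in hierarchical models with one scalar effect per group.

**Assumption 4** (Scalar latent variables). We have $V(\theta,x)=\sum_iV_i(\theta,x_i)$, where each $\pi_{\theta,i}:=e^{-V_i(\theta,\cdot)}$ is a density on $\mathbb R$. Each $V_i$ is smooth, has bounded second and third derivatives, and satisfies $\partial_{x_i}^2V_i\ge\mu>0$. The map $\theta\mapsto\pi_\theta$ is not constant on the unit ball.

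Under this assumption, the models (8) started at rest satisfy Assumptions 1–3, with $K$ independent of $\varepsilon$. Define the optimally tuned cost
$$\mathsf n(\varepsilon,\delta):=\sup_{\|\theta_0\|\le1}\ \inf\{n_T:\|\theta_T\|\le\delta\},$$
where the infimum is over all tunings and times, starting at rest from $\theta_0$.

**Theorem 5.2** (Dichotomy). *Under Assumption 4, the following holds as $\varepsilon\to0$, for every sufficiently small fixed $\delta>0$.*

1. *If $\pi_{\theta,i}$ and $\pi_{0,i}$ are equimeasurable for all $i$ and all $\|\theta\|\le1$, then $\mathsf n(\varepsilon,\delta)=\Theta(\varepsilon^{-1/2})$. Moreover, the tuning $\eta_\theta=\eta_x=1$, $\gamma_\theta=\gamma_x=\sqrt\varepsilon$ gives*
$$\mathcal G_t\le2\,\mathcal G_0\exp(-c\sqrt\varepsilon\,t)$$
*from every start at rest in the unit ball, where $c>0$ depends only on $V$.*
2. *Otherwise, $\mathsf n(\varepsilon,\delta)=\Theta(\varepsilon^{-1})$.*

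*Proof.* In the first case, the force that the cloud exerts on $\theta$ is a total derivative along the Hamiltonian dynamics. We absorb it into the momentum $m_t$ and then construct a Lyapunov function. See Appendix F. ∎

No intermediate exponent occurs. The first case contains location families, and it also contains families whose shape changes. For example, let $b$ be a small multiple of a smooth, even, compactly supported non-zero function, and define $V$ by
$$V\big(\theta,\ z+b(z)\sin\theta\big)=\tfrac12z^2+\tfrac12\log2\pi.$$
Each sublevel set moves without changing its length, so the posteriors are equimeasurable. Because $V$ is periodic and non-constant in $\theta$, the function $\ell_\varepsilon$ is not concave for small $\varepsilon$.

## 6 Conclusion, Limitations, and Future Work

We showed that the convergence rate of Lim et al. (2024) is optimal under their assumptions, and that the obstruction is already present in a Gaussian variance component model. In the regime of slow EM, momentum can accelerate the flow only if moving the parameter rearranges the posterior. Under Assumption 4, the coordinatewise form of this condition is also sufficient.

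Like (5), our results concern the continuous-time mean-field flow. We do not analyse a particular discretization with finitely many particles, and we claim no lower bound for other algorithms. Our lower bounds concern a fixed reduction of the error from an accurate initial cloud. They weaken when $\mathcal G_0\gg\Delta(\theta_0)$.

A characterization for dependent latent variables remains open. It would also be useful to know whether other damping mechanisms, such as the score-based flows of Taghvaei and Mehta (2019), can accelerate the estimation of variance parameters.

## References

Altschuler, J. M. and Chewi, S. (2023). Shifted composition II: shift Harnack inequalities and curvature upper bounds. Preprint.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Betancourt, M. and Girolami, M. (2015). Hamiltonian Monte Carlo for hierarchical models. In *Current Trends in Bayesian Methodology with Applications*.

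Cao, Y., Lu, J., and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*, 247.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *Journal of Machine Learning Research*, 26.

Dechant, A. and Sasa, S. (2018). Entropic bounds on currents in Langevin systems. *Physical Review E*, 97.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39.

Eberle, A. and Lörler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. *Probability Theory and Related Fields*.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. arXiv:1508.04093.

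Jarzynski, C. (2013). Generating shortcuts to adiabaticity in quantum and classical dynamics. *Physical Review A*, 88.

Kassing, S. and Weissmann, S. (2024). Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint.

Kramers, H. A. (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica*, 7.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

Landau, L. D. and Lifshitz, E. M. (1976). *Mechanics*, 3rd edition.

Lim, J. N., Kuntz, J., Power, S., and Johansen, A. M. (2024). Momentum particle maximum likelihood. *ICML*. arXiv:2312.07335.

Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

Monmarché, P. (2026). Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.

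Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*.

Nulton, J., Salamon, P., Andresen, B., and Anmin, Q. (1985). Quasistatic processes as step equilibrations. *Journal of Chemical Physics*, 83.

Oliva, P. F. V. and Akyildiz, O. D. (2024). Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4.

Shiraishi, N., Saito, K., and Tasaki, H. (2016). Universal trade-off relation between power and efficiency for heat engines. *Physical Review Letters*, 117.

Taghvaei, A. and Mehta, P. (2019). Accelerated flow for probability distributions. *ICML*.

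Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.

Zulkowski, P. R., Sivak, D. A., Crooks, G. E., and DeWeese, M. R. (2012). Geometry of thermodynamic control. *Physical Review E*, 86.

---

# Appendices

## A Notation

| Symbol | Meaning |
|---|---|
| $\Delta$, $\mathcal G_t$ | Likelihood gap and excess free energy (3). |
| $r$, $\Pi_\theta$ | Gaussian momentum density and $\pi_\theta\otimes r$. |
| $n_T$ | Number of steps (6). |
| $\lVert\cdot\rVert_q$, $\mathsf W_2$ | $L^2(q)$ norm and Wasserstein-2 distance. |
| $\lambda_t$, $w_t$, $I_t$ | $\log(q_t/r)$, $\nabla_u\lambda_t$ and $\lVert w_t\rVert_{q_t}^2$. |

We use Pinsker's inequality and the Donsker–Varadhan inequality $\mathbb E_qf\le\mathsf{KL}(q,p)+\log\mathbb E_pe^f$. We also use that, for $\mu$-strongly log-concave $p$ (Bakry and Émery, 1985; Otto and Villani, 2000),
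$$\mu\,\mathsf W_2^2(q,p)\le2\,\mathsf{KL}(q,p)\le\mu^{-1}\|\nabla\log(q/p)\|_q^2.\tag{10}$$

## B Related Work

**Upper bounds.** Oliva and Akyildiz (2024) analyse a variant of MPD under joint strong concavity. The square-root rates of Cao et al. (2023), Lu (2026) and Monmarché (2026) rest on convexity in all the moving variables. Theorem 4.2 shows that convexity in each block, even together with convexity of the marginal problem, is no substitute. One of the two correctors in Appendix F is Lu's, adapted to a moving target.

**Lower bounds.** Eberle and Lörler (2024) show that lifts of reversible diffusions gain at most a square root. Momentum is known to give no such gain for double wells (Kramers, 1940) or for worst-case Polyak–Łojasiewicz functions (Yue et al., 2023). Those examples place the difficulty inside a single block. In ours it comes from the coupling alone, and it persists arbitrarily close to the maximizer.

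**The mechanism.** Neal (2011) and Betancourt and Girolami (2015) observe that each momentum refreshment in Hamiltonian Monte Carlo permits only a limited change in log density, which hampers hierarchical models. In thermodynamics, Shiraishi et al. (2016) and Dechant and Sasa (2018) bound heat currents by entropy production. For the entropy, the first inequality in (15) below is essentially their bound, and it degenerates as friction grows. The competition between weak and strong friction appears in linear response for a harmonic trap in Zulkowski et al. (2012). The cost of finitely many equilibrations appears in Nulton et al. (1985). Theorem 3.1 is nonlinear, is uniform over friction schedules, and covers all the functionals $\mathcal S_\chi$.

Equation (18) below is of the type that defines a classical counterdiabatic generator (Jarzynski, 2013). That wells of equal widths have equal periods is classical (Landau and Lifshitz, 1976, §12).

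## C Proof of Theorem 3.1

The proof has three steps.

- **Step 1** normalizes the flow and establishes the regularity of $q_t$.
- **Step 2** proves estimates for weak friction, for strong friction, and for passing between them.
- **Step 3** combines these estimates along the schedule.

### C.1 Proof of Step 1

Let $\omega:=\sqrt{\eta_xK}$, and replace $(t,x,u,m)$ by $(\omega t,\sqrt Kx,\sqrt{\eta_x}\,u,\omega m)$. The flow keeps the form (2), with $\eta_x=K=1$, latent friction $\gamma:=\gamma_x\sqrt{\eta_x/K}$, and new values of $\eta_\theta,\gamma_\theta$. The quantities $\mathcal G$ and $n_T$ are unchanged. The log density shifts by a constant, and translates of admissible functions are admissible.

We may therefore assume that $r$ is standard Gaussian, that $\|\nabla_x^2\ell(\theta_t,\cdot)\|\le1$, and that
$$n_T=N_T+\int_0^T\min\{1,1/\gamma\}\,\mathrm dt.$$
Write $\upsilon=(x,u)$. Call a function *rapidly decaying* if it is $O((1+\|\upsilon\|)^{-p})$ for every $p$, uniformly in $t\le T$.

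**Lemma C.1.** *The law $q_t$ has a positive density with $|\log q_t|=O(1+\|\upsilon\|^2)$. The functions $q_t$, $\nabla q_t$, $\nabla^2q_t$ and $\|\nabla q_t\|^2/q_t$ are jointly continuous and rapidly decaying.*

*Proof.* Since $\log q_0$ has bounded Hessian, $q_0(\upsilon+h)+q_0(\upsilon-h)\ge c\,q_0(\upsilon)$ for $\|h\|\le1$. So $q_0(\upsilon)$ is at most a constant times the mass of the unit ball around $\upsilon$. This decays rapidly by the moment assumption. As $\nabla\log q_0$ grows at most linearly, the lemma holds at $t=0$.

Given the deterministic path $\theta_t$, the latent SDE has additive noise. Its drift has bounded first and second derivatives, and divergence $-\gamma d_x$. Its solution map $\Psi_t$ is therefore a random $C^2$ diffeomorphism. The first two derivatives of $\Psi_t^{\pm1}$ have deterministic bounds, and
$$q_t(\upsilon)=e^{d_x\int_0^t\gamma}\ \mathbb E\big[q_0(\Psi_t^{-1}\upsilon)\big].$$
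Moreover, $\|\Psi_t^{-1}\upsilon\|$ is comparable to $\|\upsilon-\Psi_t(0)\|$, and $\sup_{t\le T}\|\Psi_t(0)\|$ has all moments. Differentiating under the expectation gives the claims for $q_t$, $\nabla q_t$ and $\nabla^2q_t$.

By Cauchy–Schwarz, $\|\nabla q_t\|^2/q_t$ is at most a constant times $\mathbb E[(\|\nabla q_0\|^2/q_0)(\Psi_t^{-1}\upsilon)]$. Jensen's inequality gives the lower bound on $\log q_t$. ∎

Hence the Fokker–Planck equation holds pointwise, away from the jumps of $\gamma$:
$$\partial_tq+\nabla_x\cdot(q\,u)+\nabla_u\cdot\big(q\,(\nabla_x\ell-\gamma w)\big)=0.\tag{11}$$
The lemma also justifies the differentiations and integrations by parts below.

### C.2 Proof of Step 2

For admissible $f$, write $\psi_f:=f'+f''$, so that $|\psi_f|\le1$. We claim that
$$\frac{\mathrm d}{\mathrm dt}\int f(\log q)\,q=-\gamma\int\psi_f(\log q)\,\langle w-u,w\rangle\,q,\tag{12}$$
$$\frac{\mathrm d}{\mathrm dt}\int f(\lambda)\,q=\int\psi_f(\lambda)\,\langle w,\nabla_x\ell-\gamma w\rangle\,q.\tag{13}$$

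By (11), the left side of (12) is $\int\psi_f(\log q)\langle\nabla q,(u,\nabla_x\ell-\gamma w)\rangle$. Now $\psi_f(\log q)\nabla q=\nabla[qf'(\log q)]$, and the field $(u,\nabla_x\ell)$ is divergence-free. Only the friction term remains, and $\nabla_u\log q=w-u$ gives (12).

Likewise, the left side of (13) is $\int\psi_f(\lambda)\langle\nabla\lambda,(u,\nabla_x\ell-\gamma w)\rangle q$. Its $x$-part equals $\int\langle\nabla_x[qf'(\lambda)],u\rangle=0$, which gives (13).

**Dissipation.** Taking $f(s)=s$ in (13) gives $\frac{\mathrm d}{\mathrm dt}\int\lambda q=\mathbb E\langle U,\nabla_x\ell\rangle-\gamma I$. Also,
$$\frac{\mathrm d}{\mathrm dt}\Big[\frac{\eta_\theta}2\|m\|^2-\int\ell\,q\Big]=-\mathbb E\langle U,\nabla_x\ell\rangle-\gamma_\theta\eta_\theta^2\|m\|^2.$$
Adding these identities proves (4). In particular, $D:=\int_0^T\gamma I\,\mathrm dt\le\mathcal G_0-\mathcal G_T$.

**Moments.** We use the standard shift argument for sub-Gaussianity of the score (see Altschuler and Chewi, 2023). Write $\pi_{\theta_t}=e^{-V}$. From $V(x-a)\le V(x)-\langle a,\nabla V(x)\rangle+\frac12\|a\|^2$ we get $\mathbb E_{\pi_{\theta_t}}e^{\langle a,\nabla V\rangle}\le e^{\|a\|^2/2}$. Averaging over $a\sim\mathcal N(0,\frac12I)$ gives $\mathbb E_{\pi_{\theta_t}}e^{\|\nabla V\|^2/4}\le2^{d_x/2}$. The same holds for $u$ under $r$. Since $\mathsf{KL}(q_t,\Pi_{\theta_t})\le\mathcal G_0$, the Donsker–Varadhan inequality yields
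$$\max\big\{\|\nabla_x\ell\|_{q_t},\ \|u\|_{q_t},\ \sqrt{d_x}\big\}\le B:=2\sqrt{d_x+\mathcal G_0}.\tag{14}$$

**The second functional.** Let $\tilde\chi(s):=\int\chi(s+\log r(u'))\,r(u')\,\mathrm du'$, which is again admissible. Set
$$A_t:=\mathcal S_\chi(q_t),\qquad\tilde A_t:=\int\tilde\chi(\lambda_t)\,q_t.$$

**Proposition C.2.** *We have*
$$|\dot A|\le\gamma I+B\gamma\sqrt I,\qquad|\dot{\tilde A}|\le\gamma I+B\sqrt I,\qquad|A-\tilde A|\le B\sqrt I.\tag{15}$$

*Proof.* The first two bounds follow from (12)–(14) and Cauchy–Schwarz.

For the third, we use Gaussian interpolation. For $\alpha\in[0,1]$, let $\beta:=\sqrt{1-\alpha^2}$ and $v:=\alpha u+\beta u'$, and define
$$h(\alpha):=\int e^{\lambda(x,u)}\,\chi\big(\lambda(x,u)+\log r(v)\big)\,r(u)r(u')\,\mathrm dx\,\mathrm du\,\mathrm du'.$$
Then $h$ is continuous, $h(1)=A$ and $h(0)=\tilde A$.

For $\alpha<1$, consider the operators $\mathsf D_i:=\partial_{u_i}-\frac\alpha\beta\partial_{u_i'}$. They satisfy
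$$\mathsf D_iv=0,\qquad\mathsf D_i\lambda=w_i,\qquad\mathsf D_i[r(u)r(u')]=-(\partial_\alpha v_i)\,r(u)r(u').$$
With $\chi'$ and $\psi_\chi$ evaluated at $\lambda+\log r(v)$, integration by parts gives
$$h'(\alpha)=\sum_i\int e^\lambda\,\chi'\,v_i\,\mathsf D_i[r(u)r(u')]=-\int\psi_\chi\,\langle w,v\rangle\,q(x,u)\,r(u').$$
Under $q\otimes r$, the second moment of $v$ is $\alpha^2\|u\|_q^2+\beta^2d_x\le B^2$. Thus $|h'|\le B\sqrt I$. ∎

### C.3 Proof of Step 3

Let $J$ be one of the $N_T$ intervals in Definition 2.1, with endpoints $t_0\le t_1$. Put
$$D_J:=\int_J\gamma I,\qquad\Gamma_J:=\int_J\gamma,\qquad L_J:=\int_J\min\{1,1/\gamma\}.$$
We claim that
$$|A_{t_1}-A_{t_0}|\le D_J+3B\sqrt{D_J(1+L_J)}.\tag{16}$$

The first bound in (15) gives $|A_{t_1}-A_{t_0}|\le D_J+B\sqrt{\Gamma_JD_J}$. This proves (16) if $\Gamma_J\le2$. It also proves (16) if $\gamma\le1$ on $J$, because then $\Gamma_J\le L_J$.

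In the remaining case, $\gamma\ge1$ on $J$ and $\Gamma_J>2$. Let $J_-$ and $J_+$ be the initial and final subintervals on which $\gamma$ integrates to one. They are disjoint. Set $D_\pm:=\int_{J_\pm}\gamma I$, and choose $s_\pm\in J_\pm$ with $I_{s_\pm}\le D_\pm$.

Apply the first bound in (15) on $[t_0,s_-]$ and $[s_+,t_1]$, the second on $[s_-,s_+]$, and the third at the times $s_\pm$. Since $\int_J\sqrt I\le\sqrt{D_JL_J}$, we obtain
$$\begin{aligned}|A_{t_1}-A_{t_0}|&\le D_J+2B\big(\sqrt{D_-}+\sqrt{D_+}\big)+B\sqrt{D_JL_J}\\&\le D_J+B\sqrt{D_J}\,\big(\sqrt8+\sqrt{L_J}\big).\end{aligned}$$
Cauchy–Schwarz now gives (16).

Summing over the intervals and using Cauchy–Schwarz again,
$$|A_T-A_0|\le D+3B\sqrt{D\,n_T}\le7\sqrt{(d_x+\mathcal G_0)\,D\,n_T},$$
where the last step uses $D\le\mathcal G_0$ and $n_T\ge1$. This proves (7).

In the factorized case, the blocks solve decoupled SDEs given the path $\theta_t$. Each factor of $q_t$ satisfies its own version of (11), with Fisher information at most $I_t$ and with moments obeying (14). Hence (15), and therefore (7), holds for that factor. ∎

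### C.4 Proof of Corollary 3.2

Fradelizi et al. (2016, Theorem 4.1) show that a log-concave density $p$ on $\mathbb R^d$ satisfies
$$\log\mathbb E_p\,e^{\beta(-\log p-H(p))}\le d\,(-\beta-\log(1-\beta)),\qquad\beta<1.$$
The right side is at most $d\beta^2$ for $|\beta|\le\frac12$.

Apply this to $\Pi:=\Pi_{\theta_T}$, with $d=2d_x$. Since
$$H(q_T)-H(\Pi)=-\mathsf{KL}(q_T,\Pi)+\mathbb E_{q_T}[-\log\Pi-H(\Pi)],$$
the Donsker–Varadhan inequality, used with both signs, gives
$$|H(q_T)-H(\Pi)|\le\mathcal G_0+\mathcal G_0/\beta+2d_x\beta,\qquad 0<\beta\le\tfrac12.$$
For $\beta=\frac12\sqrt{\mathcal G_0/(d_x+\mathcal G_0)}$, this is at most $4\sqrt{(d_x+\mathcal G_0)\mathcal G_0}$. Combining it with (7) for $\chi(s)=-s$, we get
$$|H(\pi_{\theta_T})-H(\pi_{\theta_0})|\le11\sqrt{(d_x+\mathcal G_0)\,\mathcal G_0\,n_T}.$$
The claim follows because $\mathcal G_0=\Delta(\theta_0)$. ∎

## D Proofs for Section 4

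*Proof of Proposition 4.1.* Let $F:=\|\nabla_x\log(q/\pi_\theta)\|_q^2$. Differentiating $\int e^{-V}\mathrm dx=1$ gives $\mathbb E_{\pi_\theta}\nabla_\theta V=0$. By (10),
$$\|\mathbb E_q\nabla_\theta V\|\le K\,\mathsf W_2(q,\pi_\theta)\le(K/\mu)\sqrt F.$$
Since $\nabla_\theta\mathcal E=\varepsilon\theta+\mathbb E_q\nabla_\theta V$, Cauchy–Schwarz gives
$$\varepsilon^2\|\theta\|^2\le(1+K^2/\mu^2)\big(\|\nabla_\theta\mathcal E\|^2+F\big).$$
By (1) and (10), $2(\mathcal E-\mathcal E^*)\le\varepsilon\|\theta\|^2+F/\mu$. The first claim follows because $\varepsilon\le1$. For the second, take $q=\pi_\theta$. ∎

*Proof of Theorem 4.2.* We have $2\sin\theta\cos(x-\theta)=\sin x+\sin(2\theta-x)$. Also $|\Lambda'|,|\Lambda''|\le1$, since these are the mean and variance of a cosine. Therefore
$$|V_{xx}-1|\le\tfrac18,\qquad|V_{\theta x}|\le\tfrac98,\qquad|V_{\theta\theta}-1|\le\tfrac14+\tfrac18+\tfrac1{64}<\tfrac12.$$
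This gives the stated curvature bounds and Assumption 1 with $K=4$. Proposition 4.1 with $\mu=\frac78$ gives Assumption 2 with $C_{\mathcal E}=\varepsilon/24$, so $K/C_{\mathcal E}=\kappa$. Assumption 3 is immediate.

Up to a translation, $\pi_\theta$ has density $e^{-z^2/2+a\cos z-\Lambda(a)}$ with $a=\frac18\sin\theta$. Hence, with $Z$ standard Gaussian,
$$\frac{\mathrm d}{\mathrm d\theta}H(\pi_\theta)\Big|_{\theta=0}=\tfrac18\,\mathrm{Cov}\big(\tfrac12Z^2,\cos Z\big)=-\frac1{16\sqrt e}.$$
Choose $\delta_0\le1$ so that this derivative is at most $-\frac1{32}$ on $[-\delta_0,\delta_0]$.

If $\Delta(\theta_T)\le\frac14\Delta(\theta_0)$, then $|\theta_T|\le\frac12|\theta_0|$, and the entropy has changed by at least $|\theta_0|/64$. Since $\Delta(\theta_0)=\frac\varepsilon2\theta_0^2\le1$, Corollary 3.2 gives $n_T\ge1/(121\cdot64^2\,\varepsilon)$. ∎

## E Proof of Proposition 5.1

We work in the normalization of Appendix C.1, in which $\Pi_\theta$ depends on neither the tuning nor $\varepsilon$.

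Let $(X,U)\sim\Pi_\theta$. The law of $\log\pi_\theta(X)$ determines the volumes of the level sets, because
$$\mathrm{Leb}\{\pi_\theta>a\}=\mathbb E\big[\mathbf 1\{\pi_\theta(X)>a\}/\pi_\theta(X)\big].$$
So this law differs between $\theta=\theta_0$ and $\theta=0$. The independent variable $\log r(U)$ has a characteristic function of modulus $(1+\xi^2)^{-d_x/4}$, which never vanishes. Hence the characteristic functions of $\log\Pi_\theta(X,U)$ also differ.

It follows that, for some $\xi,\phi\in\mathbb R$, the admissible function $\chi(s):=\cos(\xi s+\phi)/(1+|\xi|+\xi^2)$ satisfies
$$3b:=|\mathcal S_\chi(\Pi_{\theta_0})-\mathcal S_\chi(\Pi_0)|>0.$$
Since $|\chi+\chi'|\le1$, the functional $\mathcal S_\chi$ is 1-Lipschitz in $L^1$.

By Scheffé's lemma, we can choose $\delta$ so that $\|\Pi_\theta-\Pi_0\|_{L^1}\le b$ whenever $\|\theta\|\le\delta$. Since $\mathcal G_0\le\varepsilon/2$, Pinsker's inequality gives $\|q_T-\Pi_{\theta_T}\|_{L^1}\le\sqrt\varepsilon$. If $\varepsilon\le b^2$ and $\|\theta_T\|\le\delta$, then Theorem 3.1 yields
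$$b\le|\mathcal S_\chi(q_T)-\mathcal S_\chi(q_0)|\le7\sqrt{(d_x+1)\,\varepsilon\,n_T}.$$
In the factorized case, apply the same argument to the relevant factor. ∎

## F Proof of Theorem 5.2

Appendix F.1 proves the lower bounds. Appendices F.2 and F.3 construct correctors for the cloud and for the parameter, and Appendix F.4 combines them. Throughout, $C$ denotes constants that depend only on $V$.

Let $\rho_t$ be the $x$-marginal of $q_t$. Split $\mathsf{KL}(q_t,\Pi_{\theta_t})=\mathsf K^X_t+\mathsf K^U_t$, where
$$\mathsf K^X_t:=\mathsf{KL}(\rho_t,\pi_{\theta_t}),\qquad\mathsf K^U_t:=\int\mathsf{KL}(q_t(\cdot\mid x),r)\,\rho_t(x)\,\mathrm dx.$$
When $\eta_x=1$, applying (10) conditionally on $x$ gives $2\mathsf K^U\le I$. It also shows that any $f(x,u)$ that is odd and $L$-Lipschitz in $u$ satisfies
$$|\mathbb E_{q_t}f|\le L\sqrt{2\mathsf K^U_t}\le L\min\big\{\sqrt{I_t},\sqrt{2\mathcal G_t}\big\}.\tag{17}$$

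### F.1 Lower Bounds

In the second case, the lower bound is Proposition 5.1.

In the first case, use the normalization of Appendix C.1. Choose $\|\theta_0\|\le1$ and $f\in C_c^\infty(\mathbb R^{d_x})$ with $\|\nabla f\|\le1$ and $\mathbb E_{\pi_{\theta_0}}f\ne\mathbb E_{\pi_0}f$. The derivative of $\mathbb Ef(X_t)$ is $\mathbb E\langle\nabla f(X_t),U_t\rangle$. By (17), we can bound it by $\sqrt{2\mathcal G_0}$ when $\gamma\le1$, and by $\sqrt I$ when $\gamma>1$. This gives
$$|\mathbb Ef(X_T)-\mathbb Ef(X_0)|\le n_T\sqrt{2\mathcal G_0}+\sqrt{n_T\,\mathcal G_0}\le2n_T\sqrt\varepsilon.$$
As in Appendix E, the left side is bounded below by a positive constant when $\|\theta_T\|\le\delta$ and $\delta,\varepsilon$ are small. Hence $n_T=\Omega(\varepsilon^{-1/2})$.

### F.2 A Corrector for the Cloud

From now on we use the original variables, with $\eta_\theta=\eta_x=1$ and constant $\gamma_\theta=\gamma_x=\gamma\le1$. The flow starts at rest in the unit ball, and it exists by Lim et al. (2024, Proposition 3.1). Writing $Y^2:=\|m\|^2+I$, we have
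$$\dot{\mathcal G}=-\gamma Y^2,\qquad\mathcal G\le\tfrac\varepsilon2\|\theta\|^2+\mathsf K^X+\tfrac12Y^2,\qquad\|\theta\|\le1.$$

Let $R_t$ be the coordinatewise increasing map that transports the product measure $\rho_t$ to $\pi_{\theta_t}$. Following Lu (2026), define
$$\mathcal C_t:=\mathbb E\langle U_t,\,X_t-R_t(X_t)\rangle.$$
Differential inequalities involving $\mathcal C$ are meant in integrated form.

**Proposition F.1.** *We have $|\mathcal C|\le C\mathcal G$ and $\dot{\mathcal C}\le-\frac12\mathsf K^X+CY^2$.*

*Proof.* The quantities $\mathcal C$, $\mathsf K^X$, $\mathsf K^U$ and $I$ add over coordinates, so we may take $d_x=1$. Let $b(x)$ and $\sigma^2(x)$ be the mean and variance of $U$ given $X=x$, and let $\xi:=x-R(x)$. Gaussians maximize entropy at fixed variance, so
$$b^2+\sigma^2-1-\log\sigma^2\le2\,\mathsf{KL}(q(\cdot\mid x),r).$$
In particular, $\|b\|_\rho^2\le2\mathsf K^U\le I$. By (10), $\|\xi\|_\rho^2\le2\mathsf K^X/\mu$. Since $\mathcal C=\int b\,\xi\,\rho$, the first claim follows.

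Next, let $Q_\theta$ be the quantile function of $\pi_\theta$. For $a:=(K/\mu)\|\theta-\theta'\|$, we have $V_x(\theta',x)\ge V_x(\theta,x-a)$. So the ratio $\pi_{\theta'}/\pi_\theta(\cdot-a)$ is non-increasing, which implies $Q_{\theta'}\le Q_\theta+a$. Hence $\|\nabla_\theta Q\|\le K/\mu$.

We have $R_t(x)=Q_{\theta_t}\big(\int_{-\infty}^x\rho_t\big)$. Taking moments in (11) gives
$$R'=\rho\,e^{V(\theta,R)},\qquad\partial_tR=-bR'+\langle\nabla_\theta Q,m\rangle,$$
$$\partial_t(\rho b)=-\partial_x\big[\rho(b^2+\sigma^2)\big]-V_x\rho-\gamma\rho b.$$
For a smooth, compactly supported cutoff $0\le\zeta\le1$, it follows that
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\int\zeta\,b\,\xi\,\rho={}&\int\zeta\big[b^2+\sigma^2-\sigma^2R'-V_x\xi-\gamma b\xi-b\langle\nabla_\theta Q,m\rangle\big]\rho\\&+\int\zeta'\,\xi\,(b^2+\sigma^2)\,\rho.\end{aligned}$$
Now $\sigma^2R'\ge1+\log\sigma^2+\log R'$, and convexity gives $V_x\xi\ge V(\theta,x)-V(\theta,R)$. Therefore
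$$b^2+\sigma^2-\sigma^2R'-V_x\xi\le2\,\mathsf{KL}(q(\cdot\mid x),r)-\log(\rho/\pi_\theta).$$
Insert this bound, integrate in time, and let $\zeta\to1$ with $\|\zeta'\|_\infty\to0$. The $\zeta'$ term vanishes, since it is at most $\|\zeta'\|_\infty\|\xi\|_\rho(\mathbb EU^4)^{1/2}$. By dominated convergence,
$$\dot{\mathcal C}\le I-\mathsf K^X+\sqrt{2I\,\mathsf K^X/\mu}+(K/\mu)\|m\|\sqrt I.$$
Young's inequality completes the proof. ∎

### F.3 A Corrector for the Parameter

**Proposition F.2.** *In the first case of Theorem 5.2, there is a smooth $\mathbb R^{d_\theta}$-valued function $\Phi(\theta,x,u)$, odd in $u$, with the following properties for $\|\theta\|\le1$. The derivatives $\nabla_x\Phi$, $\nabla_u\Phi$ and $\nabla_u\nabla_\theta\Phi$ are bounded, and*
$$(u\cdot\nabla_x-\nabla_xV\cdot\nabla_u)\,\Phi=\nabla_\theta V.\tag{18}$$

*Proof.* Summing over coordinates, we may take $d_x=1$. Let $x_*(\theta)$ minimize $V(\theta,\cdot)$, with minimum $V_*$, and define
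$$z(\theta,x):=\operatorname{sign}(x-x_*)\sqrt{2(V-V_*)}=(x-x_*)\Big(2\int_0^1(1-s)\,V_{xx}\big(\theta,x_*+s(x-x_*)\big)\,\mathrm ds\Big)^{1/2}.$$
This function is smooth. Since $2\mu(V-V_*)\le V_x^2\le2K(V-V_*)$, it satisfies $\sqrt\mu\le\partial_xz\le\sqrt K$. Let $g(\theta,\cdot)$ be its inverse, and put $v:=\nabla_\theta g$.

By equimeasurability, the minimum $V_*$ and the widths $g(\theta,z)-g(\theta,-z)$ are constant on the unit ball. Hence $v$ is even in $z$ there. Differentiating $V(\theta,g(\theta,z))=V_*+z^2/2$ gives
$$V_x\,g_z=z,\qquad\nabla_\theta V=-V_x\,v.\tag{19}$$
Thus $k(\theta,z):=zv=-g_z\nabla_\theta V$ is odd in $z$. Define
$$\Phi(\theta,x,u):=\frac12\int_0^\pi k\big(\theta,\ z(\theta,x)\cos\phi+u\sin\phi\big)\,\mathrm d\phi.$$
The substitution $\phi\mapsto\pi-\phi$ shows that $\Phi$ is odd in $u$. By (19),
$$(u\,\partial_x-V_x\,\partial_u)\Phi=\frac1{2g_z}\int_0^\pi\frac{\mathrm d}{\mathrm d\phi}\,k(\theta,z\cos\phi+u\sin\phi)\,\mathrm d\phi=-\frac{k(\theta,z)}{g_z}=\nabla_\theta V.$$

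For the derivative bounds, it suffices to bound $k_z$, $k_{zz}$, $\nabla_\theta k_z$ and $\nabla_\theta z=-v/g_z$. For $|z|\le1$ this follows from compactness. For $|z|\ge1$, we have $|V_x|\ge\sqrt\mu\,|z|$ and $\|\nabla_\theta V\|\le C|z|$. Differentiating the first identity in (19) twice gives
$$V_xg_{zz}=1-V_{xx}g_z^2,\qquad V_xg_{zzz}=-V_{xxx}g_z^3-3V_{xx}g_zg_{zz}.$$
So $g_{zz}$ and $g_{zzz}$ are $O(1/|z|)$. Differentiating $k=-g_z\nabla_\theta V$ then shows that $k_z$ and $k_{zz}$ are bounded. So are $v=k/z$ and $v_z=(k_z-v)/z$.

Finally, differentiating the second identity in (19) with respect to $\theta$ gives
$$\nabla_\theta k=-g_z\big[\nabla_\theta^2V+(\nabla_\theta V_x)v^\top+v(\nabla_\theta V_x)^\top+V_{xx}\,vv^\top\big].$$
The $z$-derivative of the right side is bounded. ∎

Define the corrected momentum $P_t:=m_t+\mathbb E\,\Phi(\theta_t,X_t,U_t)$. We have $\dot m=-\varepsilon\theta-\mathbb E\nabla_\theta V-\gamma m$. By (11) and (18), the force $\mathbb E\nabla_\theta V$ cancels in $\dot P$:
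$$\dot P=-\varepsilon\theta-\gamma m-\gamma\,\mathbb E[(w\cdot\nabla_u)\Phi]+\mathbb E[(m\cdot\nabla_\theta)\Phi].$$
Both $\Phi$ and $\nabla_\theta\Phi$ are odd and Lipschitz in $u$. So (17) gives
$$\|P\|\le C\min\{Y,\sqrt{\mathcal G}\},\qquad\|\dot P+\varepsilon\theta\|\le C(\gamma Y+Y^2).$$
Take $\gamma=\sqrt\varepsilon$. Using $\dot\theta=m$, $\|\theta\|\le1$ and Young's inequality, we conclude that
$$\sqrt\varepsilon\,|\langle\theta,P\rangle|\le C\mathcal G,\qquad\frac{\mathrm d}{\mathrm dt}\langle\theta,P\rangle\le-\frac\varepsilon2\|\theta\|^2+CY^2.\tag{20}$$

### F.4 Upper Bounds

**First case.** Take $\gamma=\sqrt\varepsilon$, and set
$$\mathcal L:=\mathcal G+a\sqrt\varepsilon\,\big(\mathcal C+\langle\theta,P\rangle\big).$$
Let $a>0$ be small, depending only on $V$. By Proposition F.1 and (20), $\frac12\mathcal G\le\mathcal L\le\frac32\mathcal G$ and
$$\dot{\mathcal L}\le-\sqrt\varepsilon\Big[(1-Ca)Y^2+\frac a2\mathsf K^X+\frac{a\varepsilon}2\|\theta\|^2\Big]\le-\frac{a\sqrt\varepsilon}2\,\mathcal G\le-\frac{a\sqrt\varepsilon}3\,\mathcal L.$$
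At rest, $\mathcal L_0=\mathcal G_0$. Grönwall's inequality gives $\mathcal G_t\le2\mathcal G_0e^{-a\sqrt\varepsilon\,t/3}$.

**Second case.** Take $\gamma=1$. As in Appendix D, $\|\mathbb E\nabla_\theta V\|^2\le C\,\mathsf K^X$. Hence
$$\frac{\mathrm d}{\mathrm dt}\,\varepsilon\langle\theta,m\rangle\le-\frac{\varepsilon^2}2\|\theta\|^2+C\,(Y^2+\mathsf K^X).$$
Set $\mathcal L:=\mathcal G+a\,\mathcal C+a^2\varepsilon\langle\theta,m\rangle$. For small $a$, we have $\frac12\mathcal G\le\mathcal L\le\frac32\mathcal G$ and $\dot{\mathcal L}\le-a^2\varepsilon\,\mathcal G$. Therefore $\mathcal G_t\le2\mathcal G_0e^{-2a^2\varepsilon t/3}$.

In both cases, $\|\theta_t\|^2\le2\mathcal G_t/\varepsilon$, $\mathcal G_0\le\varepsilon/2$ and $n_t\le1+\sqrt K\,t$. Thus $\mathsf n(\varepsilon,\delta)$ is $O(\varepsilon^{-1/2}\log(2/\delta))$ in the first case and $O(\varepsilon^{-1}\log(2/\delta))$ in the second. Together with Appendix F.1, this proves Theorem 5.2. ∎
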